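# Parallel Function Evaluations Cannot Beat the Conjugate Gradient Rate on High-Dimensional Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel derivative-free methods spend many function evaluations on each iteration in the hope of needing fewer iterations. We bound what this can achieve. Consider a $p$-dimensional convex quadratic with condition number at most $\kappa\ge2$, whose minimizer must be found with expected relative error $\epsilon\le1/2$. Put $\ell=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. With $p+1$ exact evaluations per iteration, $\lceil\log(3/\epsilon)/\ell\rceil$ iterations are enough. We prove that, for each $\beta\in(0,1]$, every randomized algorithm with $M$ evaluations per iteration needs at least $\log(1/\epsilon)/((1+\beta)\ell)-1$ iterations in the worst case, provided that $\max\{M,p\}\le c(\beta)\,p^2/(\kappa^2\log^3(\kappa/\epsilon))$. For fixed $\kappa$ and small $\epsilon$, saving a constant fraction of the iterations therefore takes order $p^2$ evaluations per iteration, which is the order needed to read the entire Hessian. Under the same condition, we determine the total number of evaluations up to a factor of two as $\epsilon\to0$. The lower bounds hold with or without noise, and they allow arbitrary linear measurements of the Hessian.

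## 1 Introduction

When a cost function is computed by a slow simulation and many processors are available, the running time of an optimizer is governed by its number of iterations. Alaeddini and Klein [1] designed Parallel Simultaneous Perturbation Optimization (PSPO) for this situation. It extends Spall's SPSA [15] by estimating gradients from a batch of perturbations, measuring the curvature along the search direction, and taking a conjugate gradient step. Their theory concerns the error of these estimates. The effect of the batch size $M$ on the number of iterations is examined only by experiment.

A large batch averages out noise, but it might also do more. In dimension $p$, a gradient takes about $p$ exact evaluations, and a complete quadratic model takes $(p+1)(p+2)/2$. An intermediate batch, of size $p^{3/2}$ say, can pay for many gradients, many directional curvatures, or a large sketch of the Hessian. We ask whether such information improves on the conjugate gradient rate.

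For algorithms that receive one gradient at a time, $\sqrt\kappa\log(1/\epsilon)$ is the optimal order on quadratics. This is classical for deterministic methods [11]. Randomized methods were studied in [14, 2], and the full order was obtained by Dereziński, Epperly and Meyer [4]; see also [13]. For exact function values, Wu et al. [16] proved that deterministic methods need $\Omega(p\sqrt\kappa)$ evaluations on smooth strongly convex functions when $\kappa\le(p/\log (ep))^{2/3}$. They left the factor $\log(1/\epsilon)$ open. Dorn et al. [6] obtained lower bounds on the total number of evaluations for randomized methods, by treating a value of a Wishart quadratic as a linear measurement. However, a bound on the total cost says nothing about iterations once $M$ exceeds the order $p\sqrt\kappa\log(1/\epsilon)$.

Lower bounds for parallel convex optimization [10, 5] allow polynomially many queries per iteration. They necessarily use functions that are not quadratic, since a quadratic is identified by a single such batch. The closest work in our range of $M$ is that of Kacham and Woodruff [9]. They showed that low-rank recovery and related problems need $\Omega(\log(p^2/M)/\log\log p)$ rounds of $M$ linear measurements. We know of no earlier bound that gives the conjugate gradient rate in this range.

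Our main result, Theorem 3.6, applies when $\max\{M,p\}\le c(\beta)p^2/(\kappa^2\log^3(\kappa/\epsilon))$. It shows that the number $R$ of iterations satisfies
$$
R\ge\frac{\log(1/\epsilon)}{(1+\beta)\ell}-1,
\qquad
RM\ge\frac p2\left(\frac{\log(1/\epsilon)}{(1+\beta)\ell}-3\right).
$$
The first inequality has the optimal leading constant whenever $M\ge p+1$. The second covers smaller batches, including fully sequential algorithms. It contains the factor $\log(1/\epsilon)$, although it requires a larger dimension than [16].

The proof follows the conditional entropy of the minimizer of a random quadratic. Its main step shows that any set of far fewer than $p^2$ measurements acts, for our purposes, like matrix–vector products with a small subspace.

Section 2 describes the model and the facts that we quote. Section 3 proves the lower bounds. Section 4 gives a matching algorithm and an application to linear systems, and Section 5 concludes.

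## 2 Preliminaries

We minimize
$$
f(\theta)=\tfrac12\theta^TH\theta-b^T\theta,\qquad \theta\in\mathbb R^p,\quad \|b\|=1,\quad \mu I\preceq H\preceq\kappa\mu I, \tag{1}
$$
where $\mu>0$ and $\kappa\ge2$ are known. The initial point is $0$, and the minimizer is $\theta^*=H^{-1}b$.

An algorithm runs for $R$ iterations. In each one it chooses $M$ points, as a measurable function of a random seed and all earlier answers, and receives their values. It then outputs $\hat\theta$. We call it *$\epsilon$-accurate* if $\mathbb E\|\hat\theta-\theta^*\|\le\epsilon\|\theta^*\|$ for every function (1).

The lower bounds are proved for a stronger algorithm. It is told $b$, and each evaluation is replaced by an arbitrary *measurement* $\langle A,H\rangle=\operatorname{Tr}(AH)$ with $A$ symmetric. Taking $A=\theta\theta^T/2$ recovers $f(\theta)$.

Throughout, $0<\epsilon\le1/2$ and
$$
\ell=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ \ge\ \frac2{\sqrt\kappa},\qquad \Lambda=\log\frac\kappa\epsilon .
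$$

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices with the inner product above. Let $\gamma$ be the law of $W=\sqrt{2/p}\,G$, where $G$ is a standard Gaussian vector of $\mathbb S$. This is the Gaussian orthogonal ensemble. We quote two facts about it:
$$
\gamma(\|W\|>2+t)\le2e^{-pt^2/4},\qquad
\mathbb E_\gamma\sup_\lambda|F_W(\lambda)-F_{\rm sc}(\lambda)|\le Cp^{-3/4}. \tag{2}
$$
Here $t>0$, $F_W$ is the empirical distribution function of the eigenvalues, and $F_{\rm sc}$ is that of the semicircle law on $[-2,2]$. The first fact is [3, Theorem II.11]. The second is a weak form of [7, Theorem 2.2].

Eigenvalues $\lambda_i$ are listed in increasing order, and $\log_+=\max\{\log,0\}$. We write $h(x\mid\mathcal F)$ for conditional differential entropy. Gibbs' inequality states that $h(x\mid\mathcal F)\le-\mathbb E\log g(x)$ for every $\mathcal F$-measurable probability density $g$. The letter $C$ denotes absolute constants.

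## 3 Limits of Parallel Function Evaluation

Fix $\beta\in(0,1]$. Let $\eta\in(0,\beta/3]$ be a number depending only on $\beta$, to be chosen at the end. Define
$$
\omega=\frac\eta{\sqrt\kappa},\qquad s=\frac{\omega\epsilon}\kappa,\qquad a=\frac{\omega s}\kappa,\qquad \Lambda_0=\log\frac1a .
$$
The number $\omega$ is the error that we allow in each step of the argument. Note that $1\le\Lambda_0\le(3+2\log(1/\eta))\Lambda$.

In Sections 3.1–3.3, the algorithm makes $n$ measurements in total, and we assume
$$
n\le\frac{\omega^2p^2}{\sqrt\kappa\,\Lambda_0^2},\qquad p\ge\frac{\kappa^2\Lambda_0}{\eta^2}. \tag{3}
$$

### 3.1 A Random Quadratic

As in [14, 9], we use a Gaussian matrix, because its unmeasured part remains Gaussian. Set
$$
\ell_0=(1+\beta/2)\ell,\qquad \rho=e^{-\ell_0},\qquad z=\rho+\rho^{-1}\in[2,15],\qquad \zeta=\beta/\kappa .
$$
Define the cutoff $\psi(W)=\min\{1,(2+2\zeta-\|W\|)_+/\zeta\}$. We draw $W$ from the law $\psi^2\gamma/Z_0$, where $Z_0=\mathbb E_\gamma\psi^2$, and put
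$$
H=zI-W .
$$
The unit vector $b$ is fixed. Expectations without a subscript refer to this law. Since $p\zeta^2\ge9$, (2) gives $Z_0\ge1/2$.

We check that $H$ is admissible. Using $\cosh\ell=\frac{\kappa+1}{\kappa-1}$, $\tanh\ell=\frac{2\sqrt\kappa}{\kappa+1}$ and convexity,
$$
\frac{\cosh\ell_0}{\cosh\ell}\ge1+\frac\beta2\,\ell\tanh\ell\ge1+\zeta .
$$
Thus $\|W\|\le2+2\zeta\le z\frac{\kappa-1}{\kappa+1}$, and $H$ satisfies (1) with $\mu=2z/(\kappa+1)$. Rescaling $H$ shows that the value of $\mu$ is immaterial. We also have $\|H^{-1}\|\le\kappa$ and $\|H\|\le30$.

**Lemma 3.1.** *The matrix $H$ satisfies*
$$
\mathbb E\log\det H\le p\left(\ell_0+\frac{\rho^2}2+C\omega\right),\qquad
\mathbb E\operatorname{Tr}(WH^{-1})\ge p(\rho^2-C\omega),\qquad
\mathbb E\operatorname{Tr}H^{-2}\le Cp\sqrt\kappa .
$$

This is a computation with the semicircle law, given in the appendix.

Fix the random seed of the algorithm. Measuring $H$ is equivalent to measuring $W$. By Gram–Schmidt, we may assume that the measurement matrices $A_1,\dots,A_n$ are orthonormal, replacing each redundant measurement by a new one. Let $\mathcal F_j$ be generated by the first $j$ answers. Let $\mathcal A_j$ be the span of $A_1,\dots,A_j$, and let $\Pi_j$ be the orthogonal projection onto it.

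Each $A_{j+1}$ is $\mathcal F_j$-measurable. By induction, under $\gamma$ the answers $\langle A_i,W\rangle$ are independent $\mathcal N(0,2/p)$ variables. Moreover, given $\mathcal F_j$, the matrix
$$
B=W-\Pi_jW
$$
is under $\gamma$ a centered Gaussian vector of $\mathcal A_j^\perp$ with covariance $(2/p)I$.

Exact measurements can confine $\theta^*$ to a hyperplane, which would make its entropy $-\infty$. We therefore follow the perturbed minimizer
$$
x=H^{-1}(b+s\xi),\qquad \xi\sim\mathcal N(0,I/p),
$$
where $\xi$ is independent of $W$. Its conditional densities are bounded and $\mathbb E\|x\|^2\le2\kappa^2$, so its conditional entropies are finite. Define
$$
u_j=\frac1p\,h(x\mid\mathcal F_j)-\frac12\log\frac{2\pi e}p .
$$
For a Gaussian vector with covariance $r^2I/p$, this quantity equals $\log r$. It can be read as the logarithm of the radius of uncertainty, and it is nonincreasing in $j$.

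For a subspace $\mathcal A\subset\mathbb S$ with orthonormal basis $(A_i)$, define
$$
\Sigma_{\mathcal A}(x)=(\|x\|^2+s^2)I+xx^T-2\sum_iA_ixx^TA_i . \tag{4}
$$
For a fixed vector $x$, this is $p$ times the covariance of $Bx+s\xi$, where $B$ is Gaussian on $\mathcal A^\perp$ as above. In particular, $\Sigma_{\mathcal A}(x)\succeq s^2I$. We abbreviate $\Sigma_j=\Sigma_{\mathcal A_j}(x)$.

Finally, put $w(x)=a^2\|x\|^2/s^2=\omega^2\|x\|^2/\kappa^2$, so that $\mathbb Ew(x)\le2\omega$.

### 3.2 Entropy of the Minimizer

The first step shows that $x$ remains uncertain as long as the measurements leave the action of $H$ on $x$ undetermined.

**Lemma 3.2.** *For $0\le j\le n$,*
$$
u_j\ge\frac1{2p}\,\mathbb E\log\det\Sigma_j-\ell_0-C\omega .
$$

*Proof.* Let $\gamma_j$ be the law $\gamma$ conditioned on $\mathcal F_j$, let $Z_j=\int\psi^2d\gamma_j$, and let $\varphi$ be the density of $s\xi$. Change variables from $\xi$ to $x$, as in the Kac–Rice formula. Given $\mathcal F_j$, the pair $(W,x)$ has law
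$$
Z_j^{-1}\,\psi(W)^2\,\det H\ \varphi(Hx-b)\,\gamma_j(dW)\,dx . \tag{5}
$$
Write $\pi_j(x)$ for its marginal density in $x$.

Put $y=(zI-\Pi_jW)x-b$, so that $Hx-b=y-Bx$. By the interpretation of (4),
$$
g(x):=\int\varphi(Hx-b)\,d\gamma_j=\det(2\pi\Sigma_j/p)^{-1/2}e^{-\chi^2/2},
\qquad \chi^2=p\,y^T\Sigma_j^{-1}y .
$$
Since $\psi\le1$, (5) gives
$$
\mathbb E\left[(\det H)^{-1}\mid x,\mathcal F_j\right]\le\frac{g(x)}{Z_j\,\pi_j(x)} .
$$
Take logarithms and expectations, and apply Jensen's inequality. Because $\mathbb E[1/Z_j]\le1/Z_0\le2$, we obtain
$$
h(x\mid\mathcal F_j)\ge\frac12\mathbb E\log\det\frac{2\pi\Sigma_j}p+\frac12\mathbb E\chi^2-\mathbb E\log\det H-\log2 .
$$
By Lemma 3.1 and $p\omega\ge1$, it remains to prove
$$
\mathbb E\chi^2\ge p(1+\rho^2)-Cp\omega . \tag{6}
$$
We may assume $\mathbb E\chi^2\le2p$, since otherwise (6) is immediate.

Let $U=(\sqrt{p/2}\,B,\sqrt p\,\xi)$. It lies in $\mathcal A_j^\perp\times\mathbb R^p$, whose dimension we call $N$. Gradients below are taken with respect to $U$. Given $\mathcal F_j$, the density of $U$ is proportional to $\psi^2e^{-\|U\|^2/2}$.

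Given also $x$, the vector $U$ lies in the affine subspace $\{Bx+s\xi=y\}$, which has codimension $p$ and is parametrized affinely by $B$. By (5), its density there is proportional to $Fe^{-\|U\|^2/2}$, where $F=\psi^2\det H$. Let $Q$ be the orthogonal projection onto the normal space of this subspace. Then $\|QU\|^2=\chi^2$.

Suppose that $Y\in\mathbb R^d$ has density proportional to $\Phi(Y)e^{-\|Y\|^2/2}$, with $\Phi\ge0$ bounded and Lipschitz. Integration by parts gives $\mathbb E\|Y\|^2=d+\mathbb E\langle Y,\nabla\log\Phi\rangle$. Applying this to the two conditional laws yields
$$
\begin{aligned}
\mathbb E\|U\|^2&=N+\mathbb E\langle U,\nabla\log\psi^2\rangle,\\
\mathbb E\|U-QU\|^2&=N-p+\mathbb E\langle U-QU,\nabla\log F\rangle .
\end{aligned}
$$
Subtract, and use $\langle U,\nabla\log\det H\rangle=-\operatorname{Tr}(BH^{-1})$. This gives
$$
\mathbb E\chi^2=p+\mathbb E\operatorname{Tr}(WH^{-1})-\mathbb E\langle\Pi_jW,H^{-1}\rangle+\mathbb E\langle QU,\nabla\log F\rangle . \tag{7}
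$$

We have $\mathbb E\|\Pi_jW\|_F^2\le Z_0^{-1}\cdot2j/p\le4n/p$. By Cauchy–Schwarz, Lemma 3.1 and (3), the third term of (7) has absolute value at most $C\sqrt n\,\kappa^{1/4}\le Cp\omega$.

For the last term, $\|\nabla\psi\|^2\le2/(p\zeta^2)$ implies
$$
\mathbb E\|\nabla\log F\|^2\le\frac{32}{p\zeta^2}+\frac4p\,\mathbb E\operatorname{Tr}H^{-2}\le C\sqrt\kappa .
$$
Its absolute value is therefore at most $C\sqrt p\,\kappa^{1/4}\le Cp\omega$. Lemma 3.1 bounds the second term, and (6) follows. ∎

### 3.3 Structure of a Set of Measurements

Suppose that an algorithm has measured $Hv$ for every $v$ in a subspace $V$, and nothing else. Then all but $\dim V$ eigenvalues of $\Sigma_{\mathcal A}(x)$ are at least $\operatorname{dist}(x,V)^2$. The next lemma shows that every set of measurements behaves approximately in this way. Its proof is an entropy-increment argument, analogous to the density-restoring step in lifting theorems [8].

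**Lemma 3.3.** *Let $\mathcal A\subset\mathbb S$ have dimension at most $n$. There is a subspace $V\subset\mathbb R^p$ with $\dim V\le2\omega p/\Lambda_0$ such that, for every $x\in\mathbb R^p$,*
$$
\sum_{i=1}^p\log_+\frac{r^2}{\lambda_i(\Sigma_{\mathcal A}(x))}\le5p\omega+3p\,w(x),
\qquad r=\max\{s,\operatorname{dist}(x,V)\}.
$$

*Proof.* Let $\Pi$ be the projection onto $\mathcal A$, and let $X=(G-\Pi G)+a\Pi G$, with $G$ standard Gaussian in $\mathbb S$. The covariance operator $K$ of $X$ satisfies
$$
0\prec K\preceq I,\qquad \log\det K\ge-2n\Lambda_0 .
$$

For a subspace $V$, let $\mathbb S_V$ consist of the symmetric matrices that vanish on $V$. Let $K_V$ be the conditional covariance of the component of $X$ in $\mathbb S_V$, given its component in $\mathbb S_V^\perp$. Then $0\prec K_V\preceq I$.

For a unit vector $e\perp V$, there is an orthogonal decomposition
$$
\mathbb S_V=\mathcal R_e\oplus\mathbb S_{V+\mathbb Re},\qquad \mathcal R_e=\{ev^T+ve^T:v\perp V\}.
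$$
Let $K_{V,e}$ be the compression of $K_V$ to $\mathcal R_e$. The Schur complement formula gives
$$
\det K_V=\det K_{V,e}\ \det K_{V+\mathbb Re}.
$$

Start with $V=\{0\}$. As long as some unit vector $e\perp V$ has $\log\det K_{V,e}<-\omega p$, add it to $V$. Each addition raises $\log\det K_V$ by more than $\omega p$, and this quantity never exceeds zero. By (3), the process stops with
$$
k:=\dim V\le\frac{2n\Lambda_0}{\omega p}\le\frac{2\omega p}{\Lambda_0}<p .
$$
The condition on $e$ is open. We may therefore choose $e$ among the normalized projections of a fixed dense sequence, which makes $V$ a measurable function of $\mathcal A$.

Now fix $x$. If $r=s$, the sum in the lemma is zero. Otherwise, write the component of $x$ orthogonal to $V$ as $re$, with $\|e\|=1$. Given the component of $X$ in $\mathbb S_V^\perp$, the vector $Xx$ equals a known vector plus $rX_ee$, where $X_e$ is the component of $X$ in $\mathcal R_e$.

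The map $T:\mathcal R_e\to V^\perp$ defined by $TA=\sqrt2\,Ae$ is a bijection whose singular values lie in $\{1,\sqrt2\}$. Conditioning reduces covariance, so
$$
r^2\,TK_{V,e}T^*\preceq2\operatorname{Cov}(Xx)\preceq\Sigma_{\mathcal A}(x)+2a^2\|x\|^2I\preceq(1+2w(x))\,\Sigma_{\mathcal A}(x).
$$
Hence the $p-k$ largest eigenvalues of $\Sigma_{\mathcal A}(x)$ are at least $r^2/(1+2w(x))$ times the corresponding eigenvalues of $K_{V,e}$. The latter are at most one, and their product is at least $e^{-\omega p}$ by the stopping rule. These $p-k$ terms contribute at most $p\omega+2p\,w(x)$ to the sum.

Each of the other $k$ terms is at most $\log(\|x\|^2/s^2)\le2\Lambda_0+w(x)$. Together they contribute at most $4p\omega+p\,w(x)$. ∎

A vector with large conditional entropy cannot stay close to a small known subspace.

**Lemma 3.4.** *Let the subspace $V$ and the vector $x_0$ be $\mathcal F_j$-measurable, with $\dim V\le2\omega p/\Lambda_0$ and $\|x_0\|\le\kappa$. Put $r=\max\{s,\operatorname{dist}(x-x_0,V)\}$. Then*
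$$
u_j\le\mathbb E\log r+C\omega .
$$

*Proof.* For $i\ge0$, put $r_i=se^{i\omega}$. Let $g_i$ be the Gaussian density with mean $x_0$, variance $s^2/(a^2p)$ in the directions of $V$, and variance $r_i^2/p$ in the directions of $V^\perp$. Let $g=\sum_{i\ge0}2^{-i-1}g_i$.

For $i=\lceil\omega^{-1}\log(r/s)\rceil$, we have $s\le r\le r_i\le re^\omega$. Keeping only this term of $g$ gives
$$
-\log g(x)\le i+1+\frac p2\log\frac{2\pi e}p+p(\log r+\omega)+\Lambda_0\dim V+\frac p2\,w(x-x_0).
$$
Here $\mathbb Ew(x-x_0)\le6\omega$. Also $\log(r/s)\le\Lambda_0+w(x-x_0)$, so (3) gives $\mathbb E[i+1]\le C\Lambda_0/\omega\le Cp\omega$. Gibbs' inequality completes the proof. ∎

**Lemma 3.5.** *Let $\mathcal A$ be an $\mathcal F_j$-measurable subspace of dimension at most $n$. For every $J\subset\{1,\dots,p\}$,*
$$
\frac12\,\mathbb E\sum_{i\in J}\log\lambda_i(\Sigma_{\mathcal A}(x))\ge|J|\,u_j-Cp\omega .
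$$

*Proof.* By Lemma 3.3, the left side is at least $|J|\,\mathbb E\log r-Cp\omega$. Apply Lemma 3.4 with $x_0=0$. ∎

In Lemma 3.5, the measurements in $\mathcal A$ must have been chosen by time $j$, but they need not have been answered. This is the situation at the start of a parallel iteration.

### 3.4 Number of Iterations

**Theorem 3.6.** *For every $\beta\in(0,1]$ there is $c(\beta)>0$ with the following property. Let $\kappa\ge2$ and $0<\epsilon\le1/2$, and suppose that*
$$
\max\{M,p\}\le\frac{c(\beta)\,p^2}{\kappa^2\log^3(\kappa/\epsilon)} . \tag{8}
$$
*Then every $\epsilon$-accurate randomized algorithm that uses $R$ iterations of $M$ evaluations, or of $M$ arbitrary linear measurements of $H$, satisfies*
$$
\text{(a)}\quad R\ge\frac{\log(1/\epsilon)}{(1+\beta)\ell}-1,
\qquad\qquad
\text{(b)}\quad RM\ge\frac p2\left(\frac{\log(1/\epsilon)}{(1+\beta)\ell}-3\right).
$$

*Proof.* We will choose an integer $q\ge2$, then $\eta$, and then $c(\beta)$, all depending only on $\beta$.

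In proving (a), we may assume $R\le\sqrt\kappa\,\Lambda$, and we use $n=RM$ measurements. In proving (b), we may assume $RM+p\le p\sqrt\kappa\,\Lambda$, and we use $n\le RM+p$ measurements. In both cases, (8) gives
$$
n\le\frac{c(\beta)p^2}{\kappa^{3/2}\Lambda^2},\qquad p\ge\frac{\kappa^2\Lambda^3}{c(\beta)} .
$$
For small $c(\beta)$, these inequalities imply (3) and $p\ge q^2$.

*The entropy that must be removed.* Run the algorithm on the random quadratic of Section 3.1. By averaging, we can fix a seed for which
$$
\mathbb E\,\frac{\|\hat\theta-\theta^*\|}{\|\theta^*\|}\le\epsilon .
$$
Projecting the output onto the ball of radius $\kappa$ does not increase its error, so we may assume $\|\hat\theta\|\le\kappa$.

Given $W$, we have $\|x\|\ge|\langle x,\theta^*\rangle|/\|\theta^*\|=\|\theta^*\|\,|1+\tau Y|$, where $Y$ is standard normal and $0\le\tau\le\kappa s\le\omega$. The elementary bound $\mathbb E\log|1+\tau Y|\ge-C\tau$ holds for $\tau\le1$. Since $\Sigma_0\succeq\|x\|^2I$, Lemma 3.2 gives
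$$
u_0\ge\mathbb E\log\|\theta^*\|-\ell_0-C\omega .
$$

Next apply Lemma 3.4 with $j=RM$, $V=\{0\}$ and $x_0=\hat\theta$. In this case
$$
\mathbb E\frac r{\|\theta^*\|}\le\epsilon+\kappa s+30s\le\epsilon(1+C\omega).
$$
By Jensen's inequality, $u_{RM}\le\mathbb E\log\|\theta^*\|+\log\epsilon+C\omega$. Therefore
$$
u_0-u_{RM}\ge\log(1/\epsilon)-\ell_0-C\omega . \tag{9}
$$

*Proof of (a).* The subspace $\mathcal A_{(t+1)M}$ is $\mathcal F_{tM}$-measurable. Lemmas 3.2 and 3.5 give
$$
u_{(t+1)M}\ge\frac1{2p}\mathbb E\log\det\Sigma_{(t+1)M}-\ell_0-C\omega\ge u_{tM}-\ell_0-C\omega .
$$
Summing over $t$ and using (9), we obtain
$$
\log(1/\epsilon)\le(R+1)(\ell_0+C\omega).
$$
Since $\omega\le\eta\ell/2$, we have $\ell_0+C\omega\le(1+\beta)\ell$ when $\eta$ is small. This proves (a).

*Proof of (b).* Put $m=\lfloor p/q\rfloor$ and $t_*=\lceil RM/m\rceil+q-1$. Append arbitrary measurements so that their total number is $n=mt_*\le RM+p$. Write $v_t=u_{tm}$. For $t<0$, set $v_t=u_0$ and $\Sigma_{tm}=\Sigma_0$.

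By (4), the difference $\Sigma_{(t-\nu)m}-\Sigma_{tm}$ has rank at most $\nu m$. Weyl's inequalities give
$$
\lambda_{i+\nu m}(\Sigma_{tm})\ge\lambda_i(\Sigma_{(t-\nu)m}),\qquad 0\le\nu<q,\quad 1\le i\le p-\nu m .
$$
Split $\{1,\dots,p\}$ into consecutive blocks of sizes $m_0=\dots=m_{q-2}=m$ and $m_{q-1}=p-(q-1)m\ge m$. On block $\nu$, apply this inequality and then Lemma 3.5. The result is
$$
\frac12\mathbb E\log\det\Sigma_{tm}\ge\sum_{\nu=0}^{q-1}m_\nu v_{t-\nu}-Cqp\omega .
$$
Combine this with Lemma 3.2. Since $v_t$ is nonincreasing,
$$
m\sum_{\nu=1}^{q-1}(v_{t-\nu}-v_t)\le p(\ell_0+Cq\omega).
$$

Sum over $t=1,\dots,t_*$. For each $\nu$, the differences telescope to
$$
\nu u_0-\sum_{t=t_*-\nu+1}^{t_*}v_t\ \ge\ \nu(u_0-u_{RM}).
$$
Hence
$$
u_0-u_{RM}\le\frac{2p\,(RM+p)}{m^2q(q-1)}\,(\ell_0+Cq\omega).
$$
As $p\ge q^2$, we have $m\ge(1-1/q)p/q$. Together with (9), this yields
$$
\log(1/\epsilon)\le\left(\frac{2RM}p+3\right)\left(1-\frac1q\right)^{-3}(\ell_0+Cq\omega).
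$$
Choose $q$ large and then $\eta$ small, so that the product of the last two factors is at most $(1+\beta)\ell$. This proves (b). ∎

**Remark 3.1.** An algorithm can add independent noise to exact answers, so the theorem also holds for the Gaussian observation model of [1]. Each pass through the main loop of PSPO is one iteration in our sense, because all of its evaluation points can be chosen at the start of the pass. The theorem covers any change to its perturbations, Hessian estimate, step size or tolerance schedule, as long as the largest batch satisfies (8).

**Remark 3.2.** Part (a) extends to algorithms that attain relative error $\epsilon\le1/8$ only with probability $2/3$. Run $C\Lambda$ independent copies side by side, and project their outputs onto the ball of radius $1/\mu$. Return the output that is the center of the smallest ball containing a majority of the outputs. Its relative error is at most $3\epsilon$ if a majority succeed, and at most $2\kappa$ otherwise. By Hoeffding's inequality, the combined algorithm is $4\epsilon$-accurate. Thus (a) holds with $4\epsilon$ in place of $\epsilon$, provided that (8) holds with the fourth power of the logarithm and a smaller constant.

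## 4 Examples

### 4.1 A Matching Algorithm: Chebyshev Iteration with One-Sided Differences

With $R$ exact gradients, the Chebyshev iteration gives $\|\theta_R-\theta^*\|\le2e^{-\ell R}\|\theta^*\|$; see [12, Chapter 12]. This is the standard conjugate gradient bound, here in the Euclidean norm.

One-sided coordinate differences with step $\tau$ use $p+1$ exact evaluations and have error at most $\tau\kappa\mu\sqrt p/2$. The final iterate depends linearly on these errors, with coefficients bounded in terms of $R$, $\kappa$ and $\mu$. Moreover, $\|\theta^*\|\ge1/(\kappa\mu)$. For sufficiently small $\tau$, the method is therefore $\epsilon$-accurate with
$$
M=p+1,\qquad R=\left\lceil\frac{\log(3/\epsilon)}{\ell}\right\rceil .
$$
It follows that the leading constant in part (a) is optimal as $\epsilon\to0$. Performing the same evaluations one at a time shows that the constant in part (b) is optimal within a factor of two.

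### 4.2 An Application: Positive Definite Linear Systems

Consider randomized algorithms that attain $\|H\hat\theta-b\|\le\epsilon\|b\|$ with probability $5/6$. Theorem 1.3 of [4] shows that they need $(\frac14-o(1))\sqrt\kappa\log(1/\epsilon)$ matrix–vector products in the worst case.

This residual bound implies relative error at most $\kappa\epsilon$, and one product consists of $p$ measurements. Fix $\kappa$, let $\epsilon\to0$, and take $p$ large enough for Remark 3.2 to apply. The remark then gives the lower bound $(1-o(1))\log(1/\epsilon)/\ell$. Since $1/\ell\sim\sqrt\kappa/2$ for large $\kappa$, this replaces the constant $\frac14$ by the optimal $\frac12$. The same number of iterations is needed when each iteration computes $o\big(p/(\kappa^2\log^4(\kappa/\epsilon))\big)$ products at once.

## 5 Conclusions

On high-dimensional quadratics with exact values, the optimal worst-case number of iterations is the same, to leading order as $\epsilon\to0$, for every batch size from $p+1$ to the limit in (8). Within this range, additional processors can reduce noise, as they do in PSPO, but they cannot improve on the conjugate gradient rate. For smaller batches, the number of iterations grows in proportion to $p/M$, up to a constant factor.

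Some restriction of the form (8) is necessary, because $(p+1)(p+2)/2$ exact evaluations in total determine the quadratic. The exponent of $p$ in (8) is therefore optimal. We have not determined the best powers of $\kappa$ and $\log(\kappa/\epsilon)$.

## References

[1] A. Alaeddini and D. J. Klein. Parallel simultaneous perturbation optimization. arXiv:1704.00223, 2017.

[2] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[4] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[5] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

[6] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

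[7] L. Erdős, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics* 229, 2012.

[8] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[9] P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

[10] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 1994.

[11] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] Y. Saad. *Iterative Methods for Sparse Linear Systems*, second edition. SIAM, 2003.

[13] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[14] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.

[15] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 37, 1992.

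[16] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.

## Appendix

### Proof of Lemma 3.1

For $z=\rho+\rho^{-1}$ with $0<\rho<1$, the Stieltjes transform of the semicircle law is $\int(z-\lambda)^{-1}dF_{\rm sc}=\rho$. Integrating in $z$, with the constant fixed by letting $z\to\infty$, gives
$$
\int\log(z-\lambda)\,dF_{\rm sc}=\ell_0+\frac{\rho^2}2 .
$$
Rearranging and differentiating the transform gives
$$
\int\frac{\lambda}{z-\lambda}\,dF_{\rm sc}=z\rho-1=\rho^2,\qquad
\int\frac{dF_{\rm sc}}{(z-\lambda)^2}=\frac{\rho^2}{1-\rho^2}\le\frac1{2\ell_0}\le\sqrt\kappa .
$$

The spectrum of $W$ lies in $[-2-2\zeta,\,2+2\zeta]$. On this interval, the three integrands are monotone, with total variations at most $\kappa$, $\kappa$ and $\kappa^2$, respectively. By integration by parts, replacing $F_{\rm sc}$ by $F_W$ changes each integral by at most its total variation times $\sup_\lambda|F_W-F_{\rm sc}|$.

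The law of $W$ is at most $2\gamma$, so (2) bounds the expectation of this supremum by $Cp^{-3/4}$. Finally, (3) implies $\kappa p^{-3/4}\le\omega$ and $\kappa^2p^{-3/4}\le\sqrt\kappa$. Multiplying the three integrals by $p$ gives the three claims. ∎
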